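# The Ball Conjecture Is Off by One Logarithm for Gaussian Process Readouts on Random Data

Claude

*Autonomous unpublished manuscript*

## 1 Overview

We determine how far the weights can move before the eigenvalue floor is lost in the model of Edmonds, *The Gradient Independence Approach to GD Convergence* (v3, 2026), cited below as [E]. The network $f_3(Wx_d)$ is fitted to $D$ points by gradient descent (GD) on $W\in\mathbb R^{M'\times M}$ alone. Its tangent kernel is $R$, whose diagonal entries are the sensitivities $\alpha_d$.

The *ball conjecture* of [E] asks that the gradients stay decorrelated at every $W$ within GD's movement budget. We take it in the form that the convergence argument uses, $\lambda_{\min}(R)\ge c\,\alpha_{\min}$. In [E] it is left open, with $M<D$ and $MM'=\Theta(D)$ proposed as its most promising regime.

We settle it for the squared-exponential Gaussian process (GP) readout with correlation length $\sigma$. We assume random spherical data, separated initial pre-activations, $D^\gamma\le M\le D^{1-\gamma}$, polynomially bounded $M'$, and $MM'\ge(1+\varepsilon)D$. Up to constant prefactors, for radii $L\le c\sigma\sqrt M$,

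$$\boxed{\text{floor on the ball of radius }L\;=\;D^{-\Theta(L^2/\sigma^2M)}}\ \xrightarrow{\ \S6\ }\ \boxed{\text{the conjecture holds iff }MM'\gtrsim D\log D}$$

| Route | Weights $MM'$ | Status |
|---|---|---|
| Lipschitz bootstrap of [E, §7.4] | $D^{3/2}\sqrt M$ | sufficient, given a static bound |
| Same bootstrap, best possible constant | $\Omega(DM)$ | necessary when the initial error is $\Omega(D)$ (§6.2) |
| Ball conjecture | $\Theta(D\log D)$ | necessary and sufficient (§6.1) |
| GD to zero error, GP readout with one added gate coordinate | $O(D\log D)$ | sufficient for all labels with $\lVert y\rVert^2=O(D)$ (§6.3) |

**Where the logarithm comes from.** The adversary of [E, §8.3] aligns pairs of gradients. A better adversary chooses a nearly dependent set of order $M/\log D$ data points and aligns all their gradients at once. This costs only order $\sigma\sqrt{M/\log D}$, and no sensitivity becomes small (§4). In §5 we show that no attack does substantially better.

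**The obstruction is not special to this setting.** It persists for arbitrary incoherent data and for identically distributed gradient fields with finite range of dependence, including the cubes of [E]. Another version holds for every readout with $\nabla f_3(0)\neq0$ under Gaussian initialization (§4.4).

## 2 Setup and Notation

- $f=f_3$ and $m=M'$. The data $x_d\in\mathbb R^M$ are unit vectors, the columns of $X$.
- $z_d^0=W_0x_d$, $\;g_d=\nabla f(Wx_d)$, $\;\alpha_d=\|g_d\|^2$, $\;\hat g_d=g_d/\|g_d\|$.
- $\mathcal E=\sum_d(f(Wx_d)-y_d)^2$.
- For vectors $h_1,\dots,h_D$, put $Y_hv=\sum_dv_dh_dx_d^T$. Then $v^TRv=\|Y_gv\|_F^2$.
- For $S\subseteq[D]$, $X_S$ is the corresponding submatrix, $P_S$ projects onto its column span, and $s(S)=\min_{\|v\|=1}\|X_Sv\|$.
- Unmarked norms are Euclidean or operator norms. $B_r$ is the centred ball of radius $r$ in $\mathbb R^m$.

**Definition 1 (Floor on a Ball).** $\Lambda(L)$ is the largest $\lambda\le1$ such that $R(W)\succeq\lambda\,\mathrm{diag}(\alpha_1,\dots,\alpha_D)$ whenever $\|W-W_0\|_F\le L$.

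In particular $\lambda_{\min}(R)\ge\Lambda(L)\,\alpha_{\min}$ throughout the ball.

**Standing assumptions.** Fix $\gamma,\varepsilon>0$ and let $D\to\infty$.

- **(A1)** $D^\gamma\le M\le D^{1-\gamma}$, $\;Mm\ge(1+\varepsilon)D$, and $m\le D^{1/\gamma}$. Hence $m\ge D^\gamma$.
- **(A2)** The $x_d$ are independent and uniform on the sphere.
- **(A3)** $f$ is the centred GP with covariance $e^{-\|z-z'\|^2/2\sigma^2}$, independent of $(X,W_0)$.
- **(A4)** With high probability, $\Delta_{\min}:=\min_{d\ne d'}\|z_d^0-z_{d'}^0\|\ge C_0\sigma\sqrt{\log D}$, where $C_0=C_0(\gamma)$ is large.

Assumption (A4) is the separation hypothesis of [E, Proposition 26]. "With high probability" (whp) means with probability tending to one. Constants $c,C>0$ depend only on $\gamma,\varepsilon$ and may change between occurrences.

**Theorem 2 (The Floor as a Function of the Radius).** *Assume (A1)–(A4). For each $L=L(D)\le c\sigma\sqrt M$, whp*

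$$c\,D^{-CL^2/\sigma^2M}\;\le\;\Lambda(L)\;\le\;C\,D^{-cL^2/\sigma^2M}.$$

*The upper bound is witnessed by a $W$ at which every $\alpha_d=(1+o(1))m/\sigma^2$. It therefore also bounds $\lambda_{\min}(R)/\alpha_{\min}$ at that $W$.*

By rescaling $W$, we take $\sigma=1$ in all proofs and wherever $\sigma$ is not displayed. A *standard field* is a GP as in (A3) with $\sigma=1$.

We freely use Gaussian concentration for Lipschitz functions and suprema. We also use the Sudakov–Fernique inequality: a centred Gaussian process with smaller $L^2$ increments has a smaller expected supremum.

## 3 Three Preliminary Facts

### 3.1 Each data point sees its own field

**Lemma 3 (Independent Cells).** *On an enlarged probability space there are independent standard fields $\varphi_1,\dots,\varphi_D$, independent of $(X,W_0)$, such that whp*

$$\|\nabla f(z_d^0+u)-\nabla\varphi_d(u)\|\le1/D\qquad\text{for all }d\text{ and all }\|u\|\le\sqrt{\log D}.$$

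*Proof.* Condition on $(X,W_0)$. If the separation in (A4) fails, take fresh independent fields. Otherwise write $f(z)=\int q(y-z)\,\xi(dy)$, where $\xi$ is white noise and $q(y)=(2/\pi)^{m/4}e^{-\|y\|^2}$.

Let $V_d$ be the Voronoi cell of $z_d^0$. Let $\xi_d$ equal $\xi$ on $V_d$ and a fresh independent white noise elsewhere. Define $\varphi_d(u)=\int q(y-z_d^0-u)\,\xi_d(dy)$. The cells are disjoint up to null sets, so these are independent standard fields for every value of $(X,W_0)$.

The function $q^2$ is the density of $N(0,I/4)$. For $\|u\|\le\sqrt{\log D}$, the point $z_d^0+u$ is at distance at least $\Delta_{\min}/4$ from each hyperplane bounding $V_d$. The mass of $q^2(\cdot-z_d^0-u)$ outside $V_d$ is therefore at most $p=D^{1-C_0^2/8}$.

Put $\delta_d=f(z_d^0+\cdot)-\varphi_d$. First and second derivatives of $q$ along unit vectors equal $q$ times polynomials with bounded fourth moments under $q^2$. By Cauchy–Schwarz, the corresponding derivatives of $\delta_d$ have variance at most $C\sqrt p$.

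For $\|w\|\le1$, the process $\langle\nabla\delta_d(u),w\rangle$ thus has increments at most $Cp^{1/4}(\|u-u'\|+\|w-w'\|)$. Sudakov–Fernique bounds its expected supremum by $Cp^{1/4}\sqrt{m\log D}$, which is at most $D^{-3}$ for large $C_0$. Markov's inequality and a union bound finish the proof. ∎

### 3.2 The spectrum at a fixed point

**Lemma 4 (Khatri–Rao Edges).** *Consider at most $D$ independent vectors $a_d\sim N(0,I_n)$ with $n\le m$. Let $x_d'\in\mathbb R^M$ be fixed vectors with norms in $[\beta,1]$, forming a matrix with $\|X'\|\le\sqrt m$. With probability at least $3/4$, every unit $v$ satisfies*

$$\beta\sqrt n-\|X'\|-o(\sqrt m)\;\le\;\Big\|\sum_dv_da_dx_d'^T\Big\|_F\;\le\;\sqrt n+\|X'\|+o(\sqrt m).$$

*The error terms are uniform in $n$ and $X'$.*

*Proof.* We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (arXiv:2108.06312). Let $Z=A_0+\sum_i\gamma_iA_i$ be a self-adjoint $N\times N$ matrix with independent standard Gaussian $\gamma_i$. Let $Z_{\rm free}$ replace the $\gamma_i$ by free semicirculars. Put $\mathsf s^2=\|\sum_{i\ge1} A_i^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $Z$. Then with probability at least $1-e^{-4}$, the spectrum of $Z$ lies within

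$$\omega=C\big(\sqrt{\mathsf{vs}}\,(\log N)^{3/4}+\mathsf v\big)$$

of the spectrum of $Z_{\rm free}$.

Write our map as $Y=\sum_i\gamma_iB_i$ and take $Z=\begin{pmatrix}\omega I&Y^*\\Y&-\omega I\end{pmatrix}$. Here $\mathsf v^2\le2$ and $\mathsf s^2\le m$, so $\omega=o(\sqrt m)$. By a Schur complement, the positive spectrum of $Z$ is $\{\sqrt{\omega^2+\lambda}:\lambda\in\mathrm{sp}(Y^*Y)\}$. Since $Z^2\succeq\omega^2$, the remaining spectrum is at most $-\omega$. The same holds for $Z_{\rm free}$. Thus the singular-value bounds for $Y_{\rm free}$ hold for $Y$ up to an error $2\omega$.

Represent the semicirculars as $l_i+l_i^*$ with $l_i^*l_j=\delta_{ij}$. Then $Y_{\rm free}=T_1+T_2$, where $T_1=\sum B_i\otimes l_i$ and $T_2=\sum B_i\otimes l_i^*$. We have

$$T_1^*T_1=n\,\mathrm{diag}(\|x_d'\|^2)\otimes1,\qquad T_2T_2^*=X'X'^T\otimes I_n\otimes1 .$$

The triangle inequality gives both bounds. ∎

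### 3.3 Small subsets of the data

Put

$$\kappa=1-(1+\varepsilon)^{-1/2},\qquad\bar k=\kappa M/100,\qquad\ell=\lceil\log D\rceil,\qquad\Theta_k=1+\frac{k\log D}{M}.$$

**Lemma 5 (Data Geometry).** *Under (A1) and (A2), whp the following hold for all nonempty $S$ with $|S|\le k\le\bar k$.*

- **(a)** $\|X\|\le(1-\kappa+o(1))\sqrt m$.
- **(b)** *The singular values $s_i$ of $X_S$ satisfy $\sum_i\mathrm{dist}(s_i,[\tfrac12,2])^2\le C\Theta_k$.*
- **(c)** $s(S)\ge D^{-2k/M}/7$.
- **(d)** *In every sequence of at most $\bar k$ distinct data points, at most $\log^2D$ have squared projection greater than $\kappa/4$ onto the span of their predecessors.*

*Proof.* Obtain $X$ by normalising the columns of a matrix $H$ with independent $N(0,1/M)$ entries. Whp all column norms are $1+o(1)$, so normalising changes singular values by factors $1+o(1)$.

(a) Whp $\|H\|\le\sqrt{D/M}+2$, and $\sqrt{D/M}\le(1-\kappa)\sqrt m$.

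(b) Consider $(\sum_i\mathrm{dist}(s_i(H_S),[\frac34,\frac54])^2)^{1/2}$. It is 1-Lipschitz in $H_S$ for the Frobenius norm. Since $|S|\le M/100$, it vanishes with probability at least $1/2$. It therefore exceeds $\sqrt{2\Theta_k}$ with probability at most $e^{-M}D^{-k}$. There are at most $D^k$ sets $S$.

(c) For an $M\times j$ standard Gaussian matrix $G$ with $2\le j\le M-4$, and $t\ge1$,

$$\mathbb P\big(\|G^+\|\ge te\sqrt M/(M-j+1)\big)\le t^{-(M-j+1)}$$

(Halko, Martinsson and Tropp, SIAM Review 2011, Proposition 10.4). Take $t=2D^{2k/M}$ and apply a union bound. Singletons are trivial.

(d) Given its predecessors, a point has such a projection with probability at most $e^{-cM}$. The total failure probability is at most $(2D)^Me^{-cM\log^2D}$. ∎

By (b), $X_S$ is the sum of a matrix of norm at most 2 and a matrix of Frobenius norm at most $C\sqrt{\Theta_k}$. Also $\Theta_k\le\log D$. So for a fixed constant $C_1\ge1$ and every matrix $A$,

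$$\|AX_S\|_F\le C_1\sqrt{\Theta_k}\,\|A\|_F,\qquad\|AX_S\|_F\le C_1\max\big(\|A\|_F,\sqrt\ell\,\|A\|\big).\tag{1}$$

## 4 The Adversary at $M<D$

### 4.1 A bounded move prescribes a gradient exactly

**Lemma 6 (Peaks).** *There is an absolute constant $r$ with the following property. For large $m$, a standard field $\varphi$ satisfies $\nabla\varphi(B_r)\supseteq B_{\sqrt m}$ with probability at least $1-2e^{-m/2}$.*

*Proof.* The ball $B_\varrho$ contains at least $(\varrho/3)^m$ points at mutual distance at least 3. Compare the values at these points with independent Gaussians of variance $1-e^{-9/2}$. For large $m$, Sudakov–Fernique gives

$$\mathbb E\max_{B_\varrho}\varphi\ge1.4\sqrt{m\log(\varrho/3)}.$$

Now let $\Phi(u,w)=\frac12(\varphi(u)+\varphi(u+w))$ for $u\in B_\varrho$ and $\|w\|=1$. Its variance is $(1+e^{-1/2})/2<0.81$, and its increments are at most $\|u-u'\|+\frac12\|w-w'\|$. Cover $B_\varrho$ by $(3\varrho)^m$ unit balls. On each, Sudakov–Fernique bounds the expected maximum of $\Phi$ by $3\sqrt m$. Concentration of these maxima gives

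$$\mathbb E\max\Phi\le3\sqrt m+1.3\sqrt{m\log(3\varrho)}.$$

Fix $\varrho$ so large that the first bound exceeds the second by $3\sqrt m$. With probability at least $1-2e^{-m/2}$, we then have $\max_{B_\varrho}\varphi\ge\max\Phi+\sqrt m$. At a maximiser $u^*$ of $\varphi$ on $B_\varrho$, this says

$$\varphi(u^*+w)\le\varphi(u^*)-2\sqrt m\qquad\text{for all unit }w.$$

If $\|g^*\|\le\sqrt m$, the function $\varphi(u)-\langle g^*,u\rangle$ therefore attains its maximum over $u^*+B_1$ in the interior. There $\nabla\varphi=g^*$. Take $r=\varrho+1$. ∎

### 4.2 Finding a nearly dependent set

**Lemma 7 (Greedy Selection).** *Assume (A1) and (A2), and let $1\le k\le\bar k$. There is a rule, depending only on $X$, that whp selects $S$ with $|S|=k$ and $s(S)^2\le2D^{-\gamma k/4M}$. Given $S$ and $X_S$, each other $x_d$ has density at most 2 with respect to the uniform law.*

*Proof.* Put $b=\gamma\log D/(4M)$. Start with $S=\{1\}$ and $w=x_1$, and scan $d=2,3,\dots$. Whenever $\langle x_d,w\rangle^2\ge b\|w\|^2$, add $d$ to $S$ and replace $w$ by $w-\langle x_d,w\rangle x_d$. Stop when $|S|=k$.

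Each trial succeeds independently with the same probability, which lies in $[D^{-\gamma/2},1/2]$ by the Gaussian tail estimate. Since $D^{1-\gamma/2}\gg M$, the scan finishes whp. At the end, $w=X_Sv$ with $v_1=1$, and $\|w\|^2\le(1-b)^{k-1}\le2e^{-bk}$.

A point outside $S$ was either never examined or conditioned on an event of probability at least $1/2$. ∎

### 4.3 The attack

**Theorem 8 (Aligning a Nearly Dependent Set).** *Assume (A1)–(A4) and $M/\log D\le k\le cM$. Whp there is a $W$ with*

$$\|W-W_0\|_F^2\le18r^2k,\qquad\alpha_d=(1+o(1))m\ \text{ for all }d,\qquad\lambda_{\min}(R(W))\le3m\,D^{-\gamma k/4M}.$$

*Proof.* Take $S$ from Lemma 7, a vector $g^*$ of norm $\sqrt m$, and independent uniform signs $\epsilon_d$. The reflected fields $u\mapsto\varphi_d(\epsilon_du)$ are standard and independent of the signs.

By Lemma 6, whp each reflected field with $d\in S$ has gradient $g^*$ somewhere in $B_r$. Let $\tilde u_d$ be the lexicographically first such point, and put $u_d=\epsilon_d\tilde u_d$. Then $\nabla\varphi_d(u_d)=\epsilon_dg^*$. Set

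$$\Delta=[u_d]_{d\in S}\,X_S^+,\qquad W=W_0+\Delta,$$

so that $\Delta x_d=u_d$ for $d\in S$.

*The cost.* With $\Gamma=(X_S^TX_S)^{-1}$,

$$\|\Delta\|_F^2=\sum_{d,d'\in S}\epsilon_d\epsilon_{d'}\Gamma_{dd'}\langle\tilde u_d,\tilde u_{d'}\rangle .$$

For small $c$, Lemma 5(c) gives $\|\Gamma\|\le M^{1/4}$. By Lemma 5(b), at most $C\log D$ eigenvalues of $\Gamma$ exceed 16. Hence $\mathrm{tr}\,\Gamma\le17k$. Over the signs, the displayed sum has mean at most $17r^2k$ and variance at most $2r^4k\sqrt M=o(k^2)$. Chebyshev's inequality gives the first claim.

*The sensitivities.* For $d\in S$, Lemma 3 gives $\|g_d-\epsilon_dg^*\|\le1/D$. For $d\notin S$, condition on $S$, $X_S$, and the fields and signs indexed by $S$. These determine $\Delta$. The density bound in Lemma 7 and concentration on the sphere give

$$\|\Delta x_d\|\le C\|\Delta\|_F\sqrt{\log D/M}$$

with probability $1-O(D^{-2})$. For small $c$ this is at most $\sqrt{\log D}$, so Lemma 3 applies. Moreover $\varphi_d$ is independent of $\Delta x_d$, so $\nabla\varphi_d(\Delta x_d)\sim N(0,I_m)$. A union bound gives the second claim.

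*The eigenvalue.* Let $v$ be a unit vector attaining $s(S)$. Then

$$\Big\|\sum_{d\in S}\epsilon_dv_dg_dx_d^T\Big\|_F\le\sqrt m\,s(S)+D^{-1/2}.$$

Lemma 7 gives the third claim. ∎

### 4.4 Other data and other readouts

**Theorem 9 (Persistence of the Obstruction).** *Assume (A1) and fix $\delta\in(0,\frac12)$. In each of cases (a) and (b), whp $\Lambda(C_\delta\,\sigma\sqrt{M/\log D})\le4\delta^2$.*

- **(a)** *$f$ satisfies (A3), and the data are arbitrary unit vectors with $\max_{d\ne d'}|\langle x_d,x_{d'}\rangle|\to0$.*
- **(b)** *The data satisfy (A2), and the gradient field is independent of $(X,W_0)$. At each point it is almost surely nonzero and has the same law. Its values at points of mutual distance at least $\sigma$ are jointly independent.*

*In addition:*

- **(c)** *Assume (A2), and let $W_0$ have i.i.d. centred Gaussian entries, independent of $X$. For each $\rho\le c$, whp every differentiable readout with $\nabla f(0)\ne0$ satisfies $\Lambda(\rho\|W_0\|_F)\le CD^{-c\rho^2}$.*

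*Proof.* (a) Let $j=\lceil KM/\log D\rceil$. There are at least $(D/4j)^{j/2}$ subsets of $[D]$ of size $j$ whose pairwise intersections are smaller than $j/2$ (Foucart and Rauhut, *A Mathematical Introduction to Compressive Sensing*, Lemma 10.12). This number is at least $e^{\gamma KM/2}$, which exceeds $(3/\delta)^M$ for large $K$.

On each subset choose signs with $\|\sum\pm x_d\|\le\sqrt j$, as is possible by averaging. By volume, two of these sums lie within $\delta\sqrt j$ of each other. Their coefficient vectors differ by a vector of norm at least $\sqrt j$. Hence $s(S)\le\delta$ for some $S$ with $|S|\le2j$.

Take an inclusion-minimal such $S$. Gershgorin's theorem forces $|S|\to\infty$. Delete the index where a minimising unit vector is smallest in absolute value. The remaining set $S'$ has $\delta<s(S')\le2\delta$.

Fix $g^*$ of norm $\sqrt m$ and apply Lemma 6 to $f(z_d^0+\cdot)$ for each $d\in S'$. Whp there are $u_d\in B_r$ with $\nabla f(z_d^0+u_d)=g^*$. The move $[u_d]X_{S'}^+$ has Frobenius norm at most $r\sqrt{2j}/\delta$. It makes these gradients equal, so the floor is at most $s(S')^2$.

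(b) Take $S$ from Lemma 7 with $k=\lceil KM/\log D\rceil$, where $K$ is large enough that $s(S)\le\delta$. Lemma 5 bounds $\|X_S\|$ and $\|X_S^+\|$ by a constant $K'=K'(\delta)\ge1$. Put $\theta=\delta/K'$.

Some spherical cap of radius $\theta$ contains the gradient direction with probability at least $(\theta/3)^m$. Within distance $6/\theta$ of $z_d^0$ there are at least $(6/\theta)^m$ points at mutual distance at least 1. Except with probability $e^{-2^m}$, one of them has its gradient direction in the cap.

Move every $z_d^0$ with $d\in S$ to such a point, at cost at most $6K'\sqrt k/\theta$. A unit vector $v$ attaining $s(S)$ then has $\|Y_{\hat g}v\|_F\le s(S)+\theta\|X_S\|\le2\delta$.

(c) Take $S$ from Lemma 7 with $k=\lfloor\rho^2M/2\rfloor$; the claim is trivial if $k=0$. Put $W=W_0(I-P_S)$. Whp $\|W_0P_S\|_F^2\le(2k/M)\|W_0\|_F^2$. Every gradient indexed by $S$ now equals $\nabla f(0)$, so the floor is at most $s(S)^2$. ∎

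## 5 Proved: The Floor on the Whole Ball

Inside the ball, some pre-activations can move by many correlation lengths. We handle the low-rank part of the move by a union bound. The remainder moves few points appreciably, and we allow the gradients of those points to be arbitrary.

Throughout this section, $X$ satisfies Lemma 5, $M/\log D\le k\le\bar k/7$, and $\tau=\kappa^2/(600C_1)$.

### 5.1 Flat vectors and closed sets

Call $v\in\mathbb R^D$ *flat* if $\|v\|_\infty\le\|v\|\log D/\sqrt M$. Call $S$ *closed* if $|S|\le\bar k$ and $\|P_Sx_d\|^2\le\kappa/4$ for all $d\notin S$. For $U\in\mathbb R^{m\times M}$ define

$$\|U\|_\star=\max\Big(\|U\|_F,\ \max_{|S|=k}\|UX_S\|_F\Big).$$

Separating the $k$ largest values of $\|Ux_d\|$ from the rest shows that, for every $t\in\mathbb R^D$,

$$\sum_dt_d^2\|Ux_d\|^2\le\big(\|t\|_\infty^2+\|t\|^2/k\big)\|U\|_\star^2.\tag{2}$$

By (1), (2) and duality, every flat unit vector $v$ satisfies

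$$\|Y_hv\|_F^2\le\frac{C\log^3D}{M}\sum_d\|h_d\|^2\qquad\text{for all }h.\tag{3}$$

### 5.2 Estimates at one base point

**Lemma 10 (One Base Point).** *Let $\varphi_d$ be independent standard fields and put $a_d=\nabla\varphi_d(0)$. With probability at least $1-\exp(-Mm/\log^4D)$, the following hold for all flat unit vectors $v$.*

- **(i)** $\|Y_av\|_F\le3\sqrt m$.
- **(ii)** *If $S$ is closed and $v$ vanishes on $S$, then $(Y_av)(I-P_S)$ is at Frobenius distance at least $\kappa\sqrt m/2$ from every matrix of rank at most $\ell$.*
- **(iii)** *If $\|E\|_F\le\tau\sqrt k$ and $\|Ex_d\|\le\tau$ on the support of $v$, then for all $U$,*
$$\Big|\sum_dv_d\langle\nabla\varphi_d(Ex_d)-a_d,\,Ux_d\rangle\Big|\le25\tau\sqrt m\,\|U\|_\star .$$
- **(iv)** *All but at most $k$ indices are* regular, *meaning that $0.6\sqrt m\le\|\nabla\varphi_d\|\le1.4\sqrt m$ on $B_{1/25}$.*

*Proof.* (i) The norm $\|Y_a\|$ is 1-Lipschitz in $a$. Lemmas 4 and 5(a) therefore give $\mathbb E\|Y_a\|\le2\sqrt m$. By (3) and concentration, (i) fails with probability at most $\exp(-cMm/\log^3D)$.

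(ii) Fix a closed $S$ and an orthogonal projection $\Pi$ of corank $\ell$ on $\mathbb R^m$. Apply Lemma 4 to the vectors $\Pi a_d$ and $(I-P_S)x_d$ for $d\notin S$, with $\beta=1-\kappa/4$. The infimum of

$$\|\Pi(Y_av)(I-P_S)\|_F$$

over flat unit $v$ vanishing on $S$ has median at least $(3\kappa/4-o(1))\sqrt m$. By (3), it falls below $2\kappa\sqrt m/3$ with probability at most $\exp(-cMm/\log^3D)$.

There are at most $D^M$ sets $S$. The projections have a $\kappa/18$-net in operator norm of size $e^{Cm\ell}$. Since $m,M\ge D^\gamma$, a union bound over both leaves a failure probability of the same form. By (i), passing to an arbitrary $\Pi$ loses at most $\kappa\sqrt m/6$. The minimum over $\Pi$ is the distance in (ii).

(iii) For $\|u\|\le\tau$ put $\xi_d(u,w)=\langle\nabla\varphi_d(u)-a_d,w\rangle$. Second derivatives of a standard field along unit vectors have variance at most 3. Hence

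$$\begin{aligned}\|\xi_d(u,w)-\xi_d(u',w')\|_{L^2}&\le\sqrt3\,\big(\tau\|w-w'\|+\|w'\|\,\|u-u'\|\big)\\&\le\sqrt3\,\Big(2\tau\|w-w'\|+\big\|\,\|w\|u-\|w'\|u'\big\|\Big).\end{aligned}$$

This is at most 4 times the $L^2$ increment of

$$\zeta_d(u,w)=\|w\|\langle b_d,u\rangle+\tau\langle b_d',w\rangle,$$

where the $b_d,b_d'$ are independent standard Gaussian vectors. By independence, the comparison survives summation over $d$.

Take $\|U\|_\star\le1$ and $w_d=v_dUx_d$. Put $u_d=Ex_d$ on the support of $v$ and $u_d=0$ elsewhere. The second terms of the $\zeta_d$ sum to $\tau\langle Y_{b'}v,U\rangle\le\tau\|Y_{b'}\|$.

For the first terms, set $t_d=\langle b_d,u_d\rangle$. Then $\|t\|_\infty\le\tau\|Y_b\|$ and $\|t\|\le\|Y_b^*E\|\le\tau\sqrt k\,\|Y_b\|$. Cauchy–Schwarz and (2) give

$$\sum_d|v_d|\,\|Ux_d\|\,|t_d|\le\sqrt2\,\tau\|Y_b\|.$$

By Sudakov–Fernique, the supremum of $\sum_d\xi_d(u_d,w_d)$ over all admissible $(v,E,U)$ has expectation at most $8(1+\sqrt2)\tau\sqrt m<20\tau\sqrt m$. By (2), each such sum has variance at most $6\tau^2\log^2D/M$. So (iii) fails with probability at most $\exp(-2Mm/\log^2D)$.

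(iv) Use the same comparison for one index, with $1/25$ in place of $\tau$. It gives $\mathbb E\sup_{B_{1/25}}\|\nabla\varphi_d-a_d\|\le0.32\sqrt m$. Each index is therefore irregular with probability at most $e^{-cm}$, independently of the others. So (iv) fails with probability at most $D^ke^{-cmk}\le\exp(-cMm/\log D)$. ∎

### 5.3 Every point of the ball

The next statement allows some gradients to be replaced, which will be used in §6.3. We identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}$.

**Theorem 11 (Uniform Floor).** *Assume (A1)–(A4) and $M/\log D\le k\le\bar k/7$. Put $L=\tau\sqrt k/(2C_1)$. Whp the following holds for every $W$ with $\|W-W_0\|_F\le L$. If unit vectors $\hat h_d\in\mathbb R^{m+1}$ equal $\hat g_d(W)$ at all but at most $k$ of the indices with $g_d(W)\ne0$, then*

$$\|Y_{\hat h}v\|_F^2\ge c\,D^{-29k/M}\|v\|^2\qquad\text{for all }v.$$

*In particular $\Lambda(L)\ge cD^{-29k/M}$.*

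*Proof.* **Step 1: choose a base point.** A matrix of rank at most $\ell$ and Frobenius norm at most $L$ is the product of an $m\times\ell$ contraction and an $\ell\times M$ matrix of Frobenius norm at most $L$. Taking nets of the two factors gives an $L/\sqrt\ell$-net $\mathcal N$ in Frobenius norm, with

$$\log|\mathcal N|\le(m+M)\log^2D=o(Mm/\log^4D).$$

By stationarity, whp Lemma 10 holds for the fields $\varphi_d(Bx_d+\cdot)$ simultaneously for all $B\in\mathcal N$. We work on this event and that of Lemma 3. The rest of the proof is deterministic.

Let $\Delta=W-W_0$. Choose $B\in\mathcal N$ within $L/\sqrt\ell$ of the best rank-$\ell$ approximation of $\Delta$. Put $E=\Delta-B$ and $a_d=\nabla\varphi_d(Bx_d)$. Then $\|E\|_F\le2L$ and $\sqrt\ell\,\|E\|\le2L$.

**Step 2: set aside the bad indices.** By (1), every $S$ with $|S|=k$ satisfies $\|EX_S\|_F\le\tau\sqrt k$ and $\|\Delta X_S\|_F\le\sqrt{k\log D}$. Let $S_0$ consist of the indices for which at least one of the following holds:

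- $\|Ex_d\|>\tau$;
- $\|\Delta x_d\|>\sqrt{\log D}$;
- $d$ is irregular at $B$;
- $g_d\ne0$ and $\hat h_d\ne\hat g_d$.

Each condition holds for at most $k$ indices, so $|S_0|\le4k$.

Put $h_d=g_d$ outside $S_0$ and $h_d=\sqrt m\,\hat h_d$ on $S_0$. Every $h_d$ is a multiple of $\hat h_d$ with norm in $[\sqrt m/2,2\sqrt m]$. It therefore suffices to prove $\|Y_hv\|_F^2\ge cmD^{-29k/M}$ for unit $v$.

**Step 3: split $v$.** Start with $S=S_0$, and let $v'$ denote $v$ with its coordinates in the current $S$ set to zero. Apply the following rules until neither applies.

1. If some $d\notin S$ has $\|P_Sx_d\|^2>\kappa/4$, add it to $S$.
2. If $\|v'\|>1/D$ and $v'$ is not flat, add an index maximising $|v'_d|$.

By Lemma 5(d), rule 1 is used at most $\log^2D$ times while $|S|\le\bar k$. Rule 2 multiplies $\|v'\|^2$ by at most $1-\log^2D/M$, so it is used at most $1+2M/\log D$ times. The process thus ends with a closed set of size less than $7k$.

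Put $\theta=\|v'\|$ and $s=D^{-14k/M}/7\ge D^{-1/50}/7$. Lemma 5(c) gives

$$\|Y_h(v-v')\|_F\ge\tfrac12\,s\sqrt{m(1-\theta^2)}.\tag{4}$$

If $\theta\le1/D$, then $\|Y_hv'\|_F\le2\sqrt{m/D}=o(s\sqrt m)$ and we are done. Assume from now on that $\theta>1/D$, so that $v'$ is flat.

**Step 4: bound the flat part.** Lemmas 3 and 10(iii) give, for all $U$,

$$|\langle Y_hv'-Y_av',U\rangle|\le\theta\,(25\tau\sqrt m+1)\,\|U\|_\star.\tag{5}$$

With Lemma 10(i) and (1), this implies

$$\|Y_hv'\|_F\le C\theta\sqrt{m\Theta_k}.\tag{6}$$

For a lower bound, let $U$ be $\theta^{-1}(Y_av')(I-P_S)$ with its $\ell$ largest singular values set to zero. Lemma 10(i) and (ii) give

$$\kappa\sqrt m/2\le\|U\|_F\le3\sqrt m,\qquad\sqrt\ell\,\|U\|\le3\sqrt m .$$

Hence $\|U\|_\star\le3C_1\sqrt m$ by (1). Since $UP_S=0$, the indices in $S$ contribute nothing to $\langle Y_hv,U\rangle$. Also $\langle Y_av',U\rangle=\theta\|U\|_F^2$. By (5) and the choice of $\tau$,

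$$\langle Y_hv,U\rangle\ge\theta m\big(\kappa^2/4-75C_1\tau-o(1)\big)=\theta m\big(\kappa^2/8-o(1)\big).$$

Dividing by $\|U\|_F$ gives

$$\|Y_hv\|_F\ge c\,\theta\sqrt m.\tag{7}$$

**Step 5: combine.** If $\theta\le c's/\sqrt{\Theta_k}$ for a small constant $c'$, then (4) and (6) give $\|Y_hv\|_F\ge s\sqrt m/4$. Otherwise use (7). In both cases $\|Y_hv\|_F^2\ge cms^2/\Theta_k$, and $\Theta_k\le D^{k/M}$.

The bound on $\Lambda(L)$ follows by taking $\hat h_d=\hat g_d$ wherever $g_d\ne0$ and applying the result to the vector $(\sqrt{\alpha_d}\,v_d)_d$. ∎

*Proof of Theorem 2.* For the lower bound, apply Theorem 11 with $k=\lceil\max(M/\log D,\,4C_1^2L^2/\tau^2)\rceil$.

For the upper bound, put $k=\lfloor L^2/18r^2\rfloor$. If $k\ge M/\log D$, apply Theorem 8. Otherwise the claimed bound exceeds 1 for large $C$, and $W_0$ is a witness. ∎

## 6 Width Accounting

### 6.1 The threshold for the ball conjecture

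With a floor $\mu$, GD travels at most $2\sqrt{\mathcal E_0/\mu}$ [E, Proposition 34]. At the natural scales $\mathcal E_0\asymp D$ and $\mu\asymp M'/\sigma^2$, this is of order $\sigma\sqrt{D/M'}$. In the normalisation $\sigma=\sqrt{M'}$ of [E], it is the budget $\Theta(\sqrt D)$.

**Corollary 12 (Sharp Width).** *Assume (A1)–(A4). Fix $K>0$, and put $L_{\rm GD}=K\sigma\sqrt{D/M'}$ and $\nu=MM'/D$. If $\nu\ge CK^2$, then whp*

$$c\,D^{-CK^2/\nu}\le\Lambda(L_{\rm GD})\le C\,D^{-cK^2/\nu}.$$

*For smaller $\nu$, whp $\Lambda(L_{\rm GD})\le CD^{-c}$. Hence the ball conjecture holds if $MM'=\Omega(D\log D)$. It fails if $MM'=o(D\log D)$, even among weights at which all sensitivities are $(1+o(1))M'/\sigma^2$.*

*Proof.* We have $L_{\rm GD}^2/\sigma^2M=K^2/\nu$. Apply Theorem 2, using the smaller radius $c\sigma\sqrt M$ when $L_{\rm GD}$ exceeds it. ∎

*Remark 13.* The failure includes the regime $M\asymp M'\asymp\sqrt D$ of [E, §8.3]. The sketch there relies on a delocalised bottom eigenvector. The nearly null vector in Theorem 8 is supported on fewer than $M$ of the $D$ indices.

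### 6.2 No Lipschitz constant reaches linear width

Put $\lambda_0=\lambda_{\min}(R(W_0))$. The bootstrap of [E, Theorem 32] requires $\lambda_0^{3/2}>\frac32L_R\sqrt{\mathcal E_0}$. Open Problem 2 of [E] asks whether a sharp Lipschitz constant $L_R$ yields $MM'=\Theta(D)$. For the GP readout under (A1), it does not.

**Proposition 14 (Limit of the Bootstrap).** *Assume (A1) and (A3). Whp the following holds. If $L_R$ is a Lipschitz constant for $\lambda_{\min}(R(W))$ on the ball of radius $\sqrt{\mathcal E_0/\lambda_0}$ about $W_0$, and the bootstrap condition holds, then $M'\ge\mathcal E_0/(2r^2)$.*

*Proof.* Whp $\lambda_0\le\alpha_1\le2m$. If the radius is less than $r$, the claim follows.

Otherwise, Lemma 6 gives $u\in B_r$ with $\nabla f(z_1^0+u)=0$. The kernel is singular at $W_0+ux_1^T$, so $L_R\ge\lambda_0/r$. The bootstrap condition then forces $\lambda_0>\mathcal E_0/r^2$. ∎

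### 6.3 A readout on which the ball argument gives convergence

To turn the ball conjecture into convergence, [E] assumes that the sensitivities stay bounded below. One extra coordinate removes this assumption.

**Definition 15 (Gated Readout).** Let $\mathcal Z=\{z:\|\nabla f(z)\|\le\sqrt m/2\}$. Choose a smooth $\chi:\mathbb R^m\to[0,1]$ that equals 1 on $\mathcal Z$, vanishes at distance greater than $1/50$ from $\mathcal Z$, and has $\|\nabla\chi\|\le150$. A mollified function of the distance to $\mathcal Z$ will do. Choose a smooth $\psi$ with $\psi(t)=t$ for $|t|\le1/1200$ and $|\psi|\le1/600$. Define

$$\tilde f(z,t)=f(z)+\sqrt m\,\big(t-(1-\chi(z))\psi(t)\big).$$

The coordinate $t$ is fed by one extra row of $W$, initialised at zero.

This readout depends on $f$ alone. It has the same initial outputs, because $\tilde f(z,0)=f(z)$.

**Theorem 16 (Convergence).** *Assume (A1)–(A4). Whp the gated network has $\lambda_{\min}(R)\ge\mu:=cm$ on the ball of radius $L=c\sqrt{M/\log D}$. On the same event, suppose the labels satisfy*

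$$MM'\ge C\,(D+\|y\|^2)\log D .$$

*Let $\beta$ bound $\|\nabla^2\mathcal E\|$ on the ball. Then GD with step $\eta\le1/\beta$ stays in the ball, and $\mathcal E_t\le(1-2\eta\mu)^t\mathcal E_0$.*

*Proof.* On $\mathcal Z$ we have $\partial_t\tilde f=\sqrt m$. Off $\mathcal Z$ we have $\|\nabla_z\tilde f\|\ge\sqrt m/2-150\sqrt m/600$. So every sensitivity is at least $m/16$, at every weight matrix.

By the proof of Lemma 10(iv), whp all indices are regular at initialization. Lemma 3 then puts every $z_d^0$ at distance at least $1/25$ from $\mathcal Z$. If a pre-activation moves by less than $1/1200$, then $\tilde f(z,t)=f(z)$ near its new position.

Take $k=\lceil M/\log D\rceil$, so that $\Theta_k\le3$. By (1), for small $c$, fewer than $k$ pre-activations move by $1/1200$ or more at any point of the ball. Theorem 11, applied to the first $m$ rows of the weights, gives the floor $\mu$.

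The values $f(z_d^0)$ have unit variance and, by (A4), covariances at most $1/D$. Chebyshev's inequality gives $\sum_df(z_d^0)^2\le2D$ whp. Hence $\mathcal E_0\le4D+2\|y\|^2$, and the width hypothesis gives $2\sqrt{\mathcal E_0/\mu}<L$.

We finish with the telescoping argument of [E, Proposition 34]. In the ball, $\|\nabla\mathcal E\|_F^2\ge4\mu\mathcal E$. A full or partial step of size $\eta'\le\eta$ that remains in the ball lowers the error to some $\mathcal E'\le\mathcal E-\eta'\|\nabla\mathcal E\|_F^2/2$. Its length is therefore at most $2(\sqrt{\mathcal E}-\sqrt{\mathcal E'})/\sqrt\mu$. These lengths sum to less than $L$, so the path never reaches the boundary. The same descent inequality gives the rate. ∎

*Remark 17.* The order of this radius is optimal for $\tilde f$ too. Run the proof of Theorem 9(a) with $g^*=0$. All the selected gradients become $(0,\sqrt m)$.

## 7 Related Work and Literature Positioning

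**The closest work.** The model, the ball conjecture and the adversarial formulation come from [E]. So do the idea of peeling by sparsity and the cell counting used in Theorem 9(b). Theorems 39 and 41 of [E] address cell-based proofs and the case $M\ge D$, while its treatment of $M<D$ is a sketch.

**Other key results.**

- **Oymak and Soltanolkotabi (ICML 2019); Song, Ramezani-Kebrya, Pethick, Eftekhari and Cevher (arXiv:2111.01875); Liu, Zhu and Belkin (arXiv:2003.00307).** For smooth models, these arguments keep a floor out to a radius of order the least singular value of the Jacobian divided by its Lipschitz constant. Song et al. obtain $\tilde O(D^{3/2})$ parameters for two-layer networks. For the GP readout that radius is $O(\sigma)$, by Lemma 6. We show that a constant relative floor survives to radius $\Theta(\sigma\sqrt{M/\log D})$ and no further.
- **Montanari and Zhong (Annals of Statistics, 2022); Bombari, Amani and Mondelli (arXiv:2205.10217).** These prove floors at initialization with $D\,\mathrm{polylog}\,D$ parameters, for other architectures.
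- **Montanari and Subag (arXiv:2306.13326).** They study algorithms for independent Gaussian equations, each depending on all the variables. Here each equation sees only $Wx_d$, which is what the attack exploits.

We know of no earlier two-sided estimate of a tangent-kernel floor as a function of the radius beyond the Lipschitz range.

**Borrowed techniques.** The scale $M/\log(D/M)$ is the restricted isometry threshold of compressed sensing (Candès and Tao). The packing in Theorem 9(a) follows Foucart, Pajor, Rauhut and Ullrich. Lemma 7 is a form of Mallat and Zhang's matching pursuit. The comparison in Lemma 10(iii) adapts Chevet's inequality. Separating sparse from flat vectors follows Litvak, Pajor, Rudelson and Tomczak-Jaegermann, and Rudelson and Vershynin.

## 8 What This Approach Proves and Does Not Prove

**Proves, under (A1)–(A4):**

1. The floor on every ball of radius up to $c\sigma\sqrt M$, up to constants in the prefactor and the exponent.
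2. The threshold $MM'\asymp D\log D$ for the ball conjecture.
3. That the Lipschitz bootstrap needs $M'=\Omega(\mathcal E_0)$.
4. Linear convergence of GD for the gated readout with $O(D\log D)$ weights, for all labels with $\|y\|^2=O(D)$. No realizability hypothesis is needed.

**Does not prove:**

1. **That GD fails below $D\log D$.** The lower bound concerns the ball, and the trajectory may avoid its bad points.
2. **A floor for finite random Fourier readouts or ordinary two-layer networks.** Only Theorem 9(c) applies to them, so Theorem 16 does not improve on Song et al. in their architecture.
3. **Practical constants.** The results are asymptotic, and the value of $r$ given by our proof is very large.

## 9 Open Problems

**Open Problem (1. The Exact Exponent).** Suppose $\log M/\log D$ converges and $L=\rho\sigma\sqrt M$ for a small fixed $\rho$. Does $-\log\Lambda(L)/\log D$ converge? Theorem 2 places its limit points in $[c\rho^2,C\rho^2]$.

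**Open Problem (2. Finitely Many Features).** How many random Fourier features are needed for the lower bound in Theorem 2 to hold?
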